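# Mind the Gap: A Short Analysis of Generically-Constrained Asynchronous Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a short, self-contained proof of the regret bound of Joulani, György and Szepesvári (2019) for dual averaging with a perturbed state, the theorem behind their asynchronous algorithms ASYNCADA and HEDGEHOG. The proof adds three instances of one elementary inequality, and the only quantity measuring how far the asynchronous iterate has strayed cancels from the sum. It (a) needs no stability bound on the iterates; (b) uses sparsity only at the end, through the Cauchy–Schwarz inequality; and (c) retains the original constants and generality, including arbitrary convex constraints, composite objectives, adaptive regularizers and an inexact clock. We recover all the convergence guarantees of ASYNCADA, and that of HEDGEHOG with a necessary correction to one constant.

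## 1 Introduction

A common task in machine learning is to minimize $f+\phi$ over a convex set $\mathcal X\subset\mathbb R^d$, where the loss $f$ is accessed through noisy gradients and the convex regularizer $\phi$ is known. Lock-free methods let several processes work on this task at once, each reading a shared state that the others are modifying. Such a method has a *linear speed-up* if its total work is within a constant factor of that of its serial counterpart. Recht et al. [11] established this for stochastic gradient descent on sparse problems. Later work covered dual averaging [1], variance reduction [6, 7] and proximal updates [9], with constraints that separate over coordinates or blocks.

Joulani, György and Szepesvári [5] removed the separability requirement. Their central result [5, Theorem 4] bounds the regret of adaptive Follow-the-Regularized-Leader (ADA-FTRL) when its gradient sum, clock and regularizer are all perturbed. Their guarantees for ASYNCADA and HEDGEHOG are special cases.

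After decomposing the regret, their proof takes three steps. First, a serial regret theorem from [4] is applied to an ideal iterate $\tilde x_t$, computed from the unperturbed state. Second, the cost of playing the actual iterate $x_t$ is controlled by restricting $x_t-\tilde x_t$ to the random support of the gradient and estimating the second moment of the result, with separate arguments for Euclidean and other norms. Third, a stability lemma, based on the margin lemma of [4], bounds $\|x_t-\tilde x_t\|$.

To our knowledge, this is the only proof of the theorem so far. Subsequent analyses of delayed feedback use optimism [2], reorderings of time [3], or bounds on the drift of the iterates [10, 12]. They do not cover the combination of sparse gradients, composite updates and an inexact clock.

### 1.1 Contributions

We show that the distance between $x_t$ and $\tilde x_t$ does not have to be bounded. Consider instead the *gap* by which $x_t$ fails to minimize the ideal objective. The gap limits how much worse $x_t$ can be on the linearized loss. But the algorithm gives extra weight to $\phi$, so it accepts a gap only in exchange for a smaller value of $\phi$, up to an error caused by the other perturbations. The two effects cancel exactly. Both follow from the same inequality that gives the serial regret bound, so the whole proof consists of three substitutions and a telescoping sum (Table 1).

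| Ingredient in [5] | In this paper |
|---|---|
| Imported serial bound (Theorems 1 and 7) | One substitution, line (5) |
| Regret decomposition (Lemma 1) | Adding lines (5)–(7) |
| Moments of the restricted displacement (Lemma 2) | Not needed: Cauchy–Schwarz on the gradient alone |
| Stability (Lemma 3) and imported margin lemma | Not needed: the gap cancels between (6) and (7) |

*Table 1: The two proofs compared.*

Several ideas are borrowed. The ideal iterate comes from Duchi et al. [1], and over-estimating the clock to absorb the terms in $\phi$ is due to [5]. Lemma 1 below is classical, and its use in (5) is the standard serial analysis [8, 13]. Stich et al. [14] observed that a sparse gradient has a small mean, and used this for unconstrained smooth SGD. Passing from the gradient to its mean also appears in [5, Lemma 2], in a variant that is not used there. Our contribution is the cancellation between (6) and (7), which makes these two facts sufficient.

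Sections 2 and 3 give the setting and the two facts. Section 4 contains the main theorem and its complete proof. Sections 5 and 6 state the consequences for ASYNCADA and HEDGEHOG, with the calculations in the appendices, and Section 7 concludes.

### 1.2 Notation and definitions

Write $[n]=\{1,\dots,n\}$ and $a_{i:j}=\sum_{t=i}^j a_t$, and let $x^{(j)}$ be the $j$-th coordinate of $x$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. A *weighted $q$-norm* has the form $(\sum_j a_j|x^{(j)}|^q)^{1/q}$ with all $a_j>0$. In particular, $\|x\|_\eta^2=\sum_j\eta^{(j)}(x^{(j)})^2$, the normalization used in the proofs of [5]. For differentiable $h$, let $\mathcal B_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. A function $h$ is *$\mu$-strongly convex* on $\mathcal X$ w.r.t. $\|\cdot\|$ if, for all $x,y\in\mathcal X$ and $\lambda\in[0,1]$,

$$h((1-\lambda)x+\lambda y)\le(1-\lambda)h(x)+\lambda h(y)-\tfrac\mu2\lambda(1-\lambda)\|x-y\|^2 .$$

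As in [5], the minimizers below are taken to exist and the expectations to be finite.

## 2 Problem setting: online optimization with sparse noisy gradients

Fix a non-empty convex set $\mathcal X$, a convex function $\phi$ and differentiable functions $f_1,\dots,f_T$. In round $t$ the algorithm chooses $x_t\in\mathcal X$ and then receives a random vector $g_t$. Let $\mathcal F_t$ be the history up to and including the choice of $x_t$. We assume

$$\bar g_t:=\mathbb E\{g_t\mid\mathcal F_t\}=\nabla f_t(x_t),\qquad \mathbb P\{g_t^{(j)}\ne0\mid\mathcal F_t\}\le p_*\quad\text{for all }j\in[d]. \tag{1}$$

The first condition holds when, as in [5], an unbiased oracle is called with a sample $\xi_t$ independent of the history. The second defines the sparsity parameter $p_*>0$. The regret against a fixed $x^*\in\mathcal X$ is

$$R_T=\sum_{t=1}^T\big(f_t(x_t)+\phi(x_t)-f_t(x^*)-\phi(x^*)\big).$$

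We write $B_t=\mathcal B_{f_t}(x^*,x_t)$. We call $f_t$ *star-convex about $x^*$* if $\mathcal B_{f_t}(x^*,\cdot)\ge0$ on $\mathcal X$. Every convex $f_t$ has this property.

## 3 Preliminaries: two elementary inequalities

The first inequality says that a minimizer remains nearly optimal when a linear term is added to the objective.

**Lemma 1** (Linear perturbation). *Let $H$ be 1-strongly convex on $\mathcal X$ w.r.t. $\|\cdot\|$, with minimizer $a$. For all $w\in\mathbb R^d$ and $y\in\mathcal X$,*

$$H(a)+\langle w,a\rangle\le H(y)+\langle w,y\rangle+\tfrac12\|w\|_*^2 .$$

*Proof.* Apply strong convexity to the right side of $H(a)\le H((1-\lambda)a+\lambda y)$, divide by $\lambda$ and let $\lambda\downarrow0$. This gives $H(y)-H(a)\ge\frac12\|a-y\|^2\ge\langle w,a-y\rangle-\frac12\|w\|_*^2$. ∎

The second is the observation of Stich et al. [14], who stated it for the Euclidean norm.

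**Lemma 2** (Sparse vectors have small means). *Let $\|\cdot\|$ be a weighted 1- or 2-norm. If a random vector $g$ satisfies $\mathbb P\{g^{(j)}\ne0\}\le p$ for all $j$, then $\|\mathbb E g\|_*^2\le p\,\mathbb E\|g\|_*^2$.*

*Proof.* By Cauchy–Schwarz, $(\mathbb Eg^{(j)})^2\le p\,\mathbb E(g^{(j)})^2$. The squared dual norm is a weighted sum or a weighted maximum of the squared coordinates, and a maximum of expectations is at most the expectation of the maximum. ∎

## 4 Cancelling the gap: algorithms with perturbed state

**Perturbed ADA-FTRL.** Given ideal regularizers $r_0,\dots,r_T$ and perturbed regularizers $\hat r_0,\dots,\hat r_T$ on $\mathcal X$, define

$$\begin{aligned}
H_t(x)&=\langle g_{1:t-1},x\rangle+t\,\phi(x)+r_{0:t-1}(x),\\
\hat H_t(x)&=\langle g_{1:t-1}-e_t,x\rangle+(t+\nu_t)\,\phi(x)+\hat r_{0:t-1}(x).
\end{aligned}\tag{2}$$

For $t\in[T]$, the algorithm plays the minimizer $x_t$ of $\hat H_t$ over $\mathcal X$, and the ideal iterate $\tilde x_t$ is the minimizer of $H_t$. Thus the algorithm's clock reads $\hat t_t=t+\nu_t$, and its gradient sum lacks

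$$e_t=\sum_{s\in O_t}I_{t,s}\,g_s .$$

Here $O_t\subset[t-1]$ is the set of rounds whose updates are incomplete, and the diagonal 0–1 matrix $I_{t,s}$ selects the missing coordinates. Put $\tau_t=|O_t|$ and

$$\Delta_t=(r_{0:t-1}-\hat r_{0:t-1})(x_t)-(r_{0:t-1}-\hat r_{0:t-1})(\tilde x_t).$$

**Assumption 1.** All $r_t$ are non-negative, and for each $t\in[T]$:

- (a) $\nu_t>0$;
- (b) $t\phi+r_{0:t-1}$ and $t\phi+\hat r_{0:t-1}$ are 1-strongly convex w.r.t. a weighted 1- or 2-norm $\|\cdot\|_{(t)}$, with dual $\|\cdot\|_{(t,*)}$, and the norms $\|\cdot\|_{(t)}$ are non-decreasing in $t$;
- (c) the terms in (2) and the norm $\|\cdot\|_{(t)}$ are determined by $\mathcal F_t$.

These are the conditions of [5], where (c) enters through the definition of the history and the hypotheses and proof of their Lemma 2.

**Theorem 1** ([5, Theorem 4]). *Under (1) and Assumption 1,*

$$\mathbb E R_T\le\mathbb E\left\{r_{0:T}(x^*)+\sum_{t=1}^T\left(\frac{1+p_*\nu_t+\sum_{s:\,t\in O_s}\tau_s/\nu_s}{2}\,\|g_t\|_{(t,*)}^2+\frac{\Delta_t}{\nu_t}\right)-B_{1:T}\right\}. \tag{3}$$

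*Proof.* Set $\tilde x_{T+1}=x^*$. Define the potential $P_t=H_t(\tilde x_t)-\phi(\tilde x_t)$ for $t\le T+1$, and the gap $\Gamma_t=H_t(x_t)-H_t(\tilde x_t)$ for $t\le T$. For $t\in[T]$, both $H_t$ and $\hat H_t$ are 1-strongly convex w.r.t. $\|\cdot\|_{(t)}$. By (2) and $r_t\ge0$,

$$H_t+\langle g_t,\cdot\rangle\le H_{t+1}-\phi,\qquad \hat H_t+\langle e_t,\cdot\rangle=H_t+\nu_t\phi-(r_{0:t-1}-\hat r_{0:t-1}). \tag{4}$$

Apply Lemma 1 with $(H,w,y)$ equal, in turn, to

$$(H_t,\ g_t,\ \tilde x_{t+1}),\qquad(H_t,\ -\nu_t\bar g_t,\ x_t),\qquad(\hat H_t,\ e_t,\ \tilde x_t).$$

Using (4) in the first and third, and dividing the second and third by $\nu_t$, we obtain

$$\langle g_t,\tilde x_t\rangle+\phi(\tilde x_t)\le P_{t+1}-P_t+\frac12\|g_t\|_{(t,*)}^2, \tag{5}$$

$$\langle\bar g_t,x_t-\tilde x_t\rangle\le\frac{\Gamma_t}{\nu_t}+\frac{\nu_t}2\|\bar g_t\|_{(t,*)}^2, \tag{6}$$

$$\phi(x_t)-\phi(\tilde x_t)\le\frac{\Delta_t-\Gamma_t}{\nu_t}+\frac1{2\nu_t}\|e_t\|_{(t,*)}^2. \tag{7}$$

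Add the three lines and sum over $t$. The gap cancels, and the potential telescopes between $P_1=r_0(\tilde x_1)\ge0$ and $P_{T+1}=\langle g_{1:T},x^*\rangle+T\phi(x^*)+r_{0:T}(x^*)$. Since $\langle\bar g_t,x_t-x^*\rangle=f_t(x_t)-f_t(x^*)+B_t$, the result is

$$\begin{aligned}
R_T+B_{1:T}\le{}& r_{0:T}(x^*)+\sum_{t=1}^T\left(\frac12\|g_t\|_{(t,*)}^2+\frac{\nu_t}2\|\bar g_t\|_{(t,*)}^2+\frac{\|e_t\|_{(t,*)}^2}{2\nu_t}+\frac{\Delta_t}{\nu_t}\right)\\
&+\sum_{t=1}^T\langle\bar g_t-g_t,\tilde x_t-x^*\rangle .
\end{aligned}\tag{8}$$

The last sum has mean zero because $\tilde x_t$ is determined by $\mathcal F_t$. Moreover,

$$\|\bar g_t\|_{(t,*)}^2\le p_*\,\mathbb E\big\{\|g_t\|_{(t,*)}^2\mid\mathcal F_t\big\},\qquad \|e_t\|_{(t,*)}^2\le\tau_t\sum_{s\in O_t}\|g_s\|_{(s,*)}^2 .$$

The first bound is Lemma 2. The second follows from the triangle and Cauchy–Schwarz inequalities, as $\|I_{t,s}g_s\|_{(t,*)}\le\|g_s\|_{(t,*)}\le\|g_s\|_{(s,*)}$. Substituting both into (8), taking expectations and collecting the coefficient of each $\|g_t\|_{(t,*)}^2$ gives (3). ∎

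**Remark 1.** Inequality (8) holds on every sample path, for arbitrary norms and arbitrary errors $e_t$. Sparsity and the structure of the delays are used only after it.

## 5 ASYNCADA: recovering the convergence rates

ASYNCADA($\rho$) [5] runs $\tau$ processes that share a gradient sum $z$ and a counter $t'$, both initially zero. Each process repeats the following steps.

1. Read $z$, and any shared step-size data, without locking. Call the value read $\hat z$.
2. Access the counter atomically: add $\rho$ to it on every $\rho$-th iteration of this process, and set $\hat t=t'+\gamma$.
3. Play the minimizer over $\mathcal X$ of $\langle\hat z,x\rangle+\hat t\phi(x)+\frac12\|x\|_\eta^2$, where $\eta$ is the current step-size vector.
4. Obtain a gradient estimate from a fresh sample, and add its non-zero coordinates to $z$, each atomically.

The case $\rho=1$, in which the clock is exact, is ASYNCADA. Iterations are numbered in the order of Step 2 (the after-read labelling of [6]). Iteration $t$ then sees only updates from earlier iterations, so its objective has the form $\hat H_t$. The conflict assumption of [5] is that $|O_t|$ and $|\{s:t\in O_s\}|$ are at most $\tau_c-1$. Let

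$$\tau_*=\max\{\tau_c,\tau\},\qquad\kappa=1+p_*\tau_*^2 .$$

**Theorem 2** ([5, Theorems 2 and 5]). *Assume (1), and let every $f_t$ be star-convex about $x^*$. Run ASYNCADA($\rho$) for $T>\tau_*^2$ iterations with $\gamma=2\tau_*^2$ and $\rho\le\tau_*$. Let $\eta_0>0$, and let either $n_t=T$ for all $t$ or $n_t=\hat t_t$ for all $t$.*

*(i) If $\mathbb E\|g_t\|_2^2\le G_*^2$ for all $t$ and $\eta_t^{(j)}=\eta_0\sqrt{n_t}$, then*

$$\frac{\mathbb ER_T}T\le\frac1{\sqrt T}\left(\eta_0\|x^*\|_2^2+\frac{2\kappa}{\eta_0}G_*^2\right).$$

*(ii) Let $f_t=f=\mathbb EF(\cdot,\xi)$ and $g_t=\nabla F(x_t,\xi_t)$, where $\xi_t$ is a copy of $\xi$ independent of $\mathcal F_t$. Suppose that $0\le\mathcal B_{F(\cdot,\xi)}(x,y)\le\frac12\|x-y\|_l^2$ for all $\xi$ and all $x,y\in\mathbb R^d$. Let $x^*$ minimize $f+\phi$ over $\mathcal X$, and put $\sigma_*^2=\mathbb E\|\nabla F(x^*,\xi)\|_2^2$. If $c_0>8\kappa$ and $\eta_t^{(j)}=c_0l^{(j)}+\eta_0\sqrt{n_t}$, then*

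$$\frac{\mathbb ER_T}T\le\frac{c_0\|x^*\|_l^2}T+\frac2{\sqrt T}\left(\eta_0\|x^*\|_2^2+\frac{4\kappa}{\eta_0}\sigma_*^2\right).$$

*(iii) If $\phi$ is $\mu$-strongly convex w.r.t. $\|\cdot\|_2$, $\mathbb E\|g_t\|_2^2\le G_*^2$ for all $t$, and $\eta_t=0$, then*

$$\frac{\mathbb ER_T}T\le\frac{\kappa G_*^2(1+\log T)}{\mu T}.$$

The proof is in Appendix A. ADAGRAD step-sizes are treated in Appendix B.

**Remark 2** (Bounded delays). Theorem 2 gives a linear speed-up when $p_*\tau_*^2=O(1)$. Inequality (8) gives more if the clock is exact and $O_t\subset\{t-D,\dots,t-1\}$ for some $1\le D\le T$. In case (i) or (iii), take $\gamma=D$, so that $\nu_t=D$ and the norms are deterministic multiples of $\|\cdot\|_2$. Coordinatewise,

$$|e_t|\le\sum_s(|g_s|-m_s)+\sum_s m_s,\qquad m_s=\mathbb E\{|g_s|\mid\mathcal F_s\},$$

where $s$ runs over the at most $D$ preceding rounds. The terms of the first sum are orthogonal in $L^2$, and Lemma 2 applies to those of the second. Hence

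$$\mathbb E\|e_t\|_2^2\le(\sqrt D+D\sqrt{p_*})^2G_*^2\le2D(1+p_*D)G_*^2 .$$

Using this in (8), the calculations of Appendix A give (i) and (iii) with $\kappa$ replaced by $\frac32(1+p_*D)$. So the regime $p_*D=O(1)$, known for box-shaped or absent constraints [1, 14], extends to every convex $\mathcal X$ and $\phi$.

## 6 HEDGEHOG: the probability simplex

HEDGEHOG [5] has $\phi=0$ and works on the probability simplex. It omits Step 2 and plays $x^{(j)}\propto\exp(-\hat z^{(j)}/\eta)$ for a fixed $\eta>0$. Iterations are numbered as they finish Step 1.

**Theorem 3** (cf. [5, Theorem 3]). *Assume (1), and let every $f_t$ be star-convex about $x^*$. Then HEDGEHOG satisfies*

$$\mathbb ER_T\le\eta\log d+\frac{1+2\sqrt{p_*}\,\tau_*}{2\eta}\sum_{t=1}^T\mathbb E\|g_t\|_\infty^2 .$$

**Remark 3.** The statement in [5] has $1+\sqrt{p_*}\tau_*$ in the numerator, although its proof yields the constant above. Appendix C proves Theorem 3 and gives a counterexample to the smaller constant. The linear speed-up is unaffected.

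## 7 Conclusion, limitations, and future work

The regret bound for perturbed ADA-FTRL is the sum of three instances of Lemma 1, with the current gradient, its scaled mean and the missing updates as the linear terms. Like the original proof, ours requires the gradient to be unbiased given the state that was read, and it is specific to dual averaging. We do not know whether a similar cancellation is available for constrained mirror descent.

## A Proofs for ASYNCADA($\rho$)

The specializations of Theorem 1 in these appendices follow those of [5], and are included for completeness.

*Proof of Theorem 2.* The counter never decreases, and each process has fewer than $\rho$ unreported iterations. Hence $\hat t_t$ is non-decreasing and $\tau_*^2\le\gamma-\rho\tau\le\nu_t\le\gamma=2\tau_*^2$. It follows that $t\le n_t\le3T$, and that the coefficient of $\|g_t\|_{(t,*)}^2$ in (3) is at most $(1+2p_*\tau_*^2+1)/2=\kappa$.

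Take $r_{0:t-1}=\hat r_{0:t-1}=\frac12\|\cdot\|_{\eta_t}^2$ and $r_T=0$. Use the norm $\|\cdot\|_{\eta_t}$ in (i) and (ii), and $\sqrt{\mu t}\,\|\cdot\|_2$ in (iii). Then Assumption 1 holds, $\Delta_t=0$ and $B_t\ge0$, so

$$\mathbb ER_T\le\tfrac12\mathbb E\|x^*\|_{\eta_T}^2+\kappa\sum_{t=1}^T\mathbb E\|g_t\|_{(t,*)}^2 . \tag{9}$$

Part (i) follows from $\frac12\sqrt{3T}\le\sqrt T$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Part (iii) follows from $\sum_{t\le T}1/t\le1+\log T$.

For (ii), the function $h_t=\mathcal B_{F(\cdot,\xi_t)}(\cdot,x^*)$ satisfies $0\le h_t(y)\le h_t(x)+\langle\nabla h_t(x),y-x\rangle+\frac12\|y-x\|_l^2$. Minimizing the right side over $y$ gives $\|\nabla h_t(x)\|_{l,*}^2\le2h_t(x)$. Since $g_t=\nabla h_t(x_t)+\nabla F(x^*,\xi_t)$,

$$\mathbb E\|g_t\|_{(t,*)}^2\le\frac4{c_0}\,\mathbb E\,\mathcal B_f(x_t,x^*)+\frac{2\sigma_*^2}{\eta_0\sqrt t}.$$

Optimality of $x^*$ gives $\langle\nabla f(x^*),x_t-x^*\rangle+\phi(x_t)-\phi(x^*)\ge0$, and so $\sum_t\mathcal B_f(x_t,x^*)\le R_T$. As $4\kappa/c_0<\frac12$, inequality (9) yields

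$$\mathbb ER_T\le\frac{c_0}2\|x^*\|_l^2+\eta_0\sqrt T\|x^*\|_2^2+\frac{4\kappa\sigma_*^2\sqrt T}{\eta_0}+\frac12\mathbb ER_T ,$$

which rearranges to (ii). ∎

## B ASYNCADA($\rho$) with ADAGRAD step-sizes

Suppose that $|g_t^{(j)}|\le G_j$ with $G_j>0$, that $\mathbb P\{g_t^{(j)}\ne0\}\le p_j$, and that $\|x\|_\infty\le K$ on $\mathcal X$. For $\alpha>0$, the step-sizes read from the shared memory are

$$\hat\eta_t^{(j)}=\alpha\Big((\tau_*+1)G_j^2+\sum_{s\in[t-1]\setminus D_{t,j}}(g_s^{(j)})^2\Big)^{1/2},$$

where the sets $D_{t,j}\subset[t-1]$ of missing updates obey the same conflict bounds as $O_t$.

**Theorem 4** ([5, Theorem 6]). *Assume (1), and let every $f_t$ be star-convex about $x^*$. With these step-sizes, $\gamma=2\tau_*^2$ and $\rho\le\tau_*$, for every $T\ge1$,*

$$\mathbb ER_T\le\frac{\alpha K^2\sqrt{\tau_*+1}}2\sum_jG_j+\Big(\alpha K^2+\frac{2\kappa}\alpha\Big)\sqrt T\sum_jG_j\sqrt{p_j}.$$

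*Proof.* We choose the regularizers and norms coordinatewise, so fix $j$ and drop it from the notation. Let $S_t=\sum_{s\le t}g_s^2$. Take $r_T=0$, $r_{0:t-1}(x)=\frac12\tilde\eta_tx^2$ and $\|x\|_{(t)}^2=a_tx^2$, where

$$\tilde\eta_t=\alpha\sqrt{(\tau_*+1)G^2+S_{t-1}},\qquad a_t=\alpha\sqrt{G^2+S_{t-1}} .$$

Then $\alpha\sqrt{S_t}\le a_t\le\hat\eta_t\le\tilde\eta_t$, and Assumption 1 holds. (We use $a_t$ because the weight $\alpha\sqrt{S_t}$ chosen in [5] is not determined by $\mathcal F_t$.) Also,

$$Q:=\sum_t\frac{g_t^2}{a_t}\le\frac2\alpha\sum_t\big(\sqrt{S_t}-\sqrt{S_{t-1}}\big)=\frac2\alpha\sqrt{S_T}.$$

This coordinate contributes at most $\frac{\alpha K^2}2(\sqrt{\tau_*+1}\,G+\sqrt{S_T})$ to $r_{0:T}(x^*)$ and, as in Appendix A, at most $\kappa Q$ to the gradient terms of (3). Its contribution to $\Delta_t$ is at most

$$\frac{K^2}2(\tilde\eta_t-\hat\eta_t)\le\frac{K^2(\tilde\eta_t^2-\hat\eta_t^2)}{4a_t}\le\frac{\alpha^2K^2}4\sum_{s\in D_t}\frac{g_s^2}{a_s}.$$

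Each $s$ lies in at most $\tau_*$ of the sets $D_t$, and $\nu_t\ge\tau_*$. The contribution to $\sum_t\Delta_t/\nu_t$ is therefore at most $\alpha^2K^2Q/4$. Add the three contributions, use $\mathbb E\sqrt{S_T}\le G\sqrt{pT}$, and sum over $j$. ∎

## C Proofs for HEDGEHOG

*Proof of Theorem 3.* HEDGEHOG minimizes $\hat H_t$ with $r_0=\hat r_0=\eta(\log d+\sum_jx^{(j)}\log x^{(j)})$ and all later regularizers zero. On the simplex, $0\le r_0\le\eta\log d$. The Hessian form of $r_0$ is $\eta\sum_j(v^{(j)})^2/x^{(j)}\ge\eta\|v\|_1^2$ by Cauchy–Schwarz, so $r_0$ is 1-strongly convex w.r.t. $\sqrt\eta\,\|\cdot\|_1$. Since $\phi=0$, the iterates do not depend on $\nu_t$. Apply Theorem 1 with $\nu_t=\tau_*/\sqrt{p_*}$. ∎

**The counterexample of Remark 3.** Let $d=2$ and $f_t(x)=\sigma_t(x^{(1)}-x^{(2)})$ with exact gradients, where $\sigma_t$ repeats a period of 24 values $+1$ followed by 24 values $-1$. Let three processes take turns, so that iteration $t$ misses exactly the two preceding updates. Then $p_*=1$, $\tau_*=3$ and $\|g_t\|_\infty=1$.

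With $Z_t=\sigma_{1:t}$, the loss in round $t$ is $-\sigma_t\tanh(Z_{t-3}/\eta)$. Over each period after the first,

$$-\sum\sigma_tZ_{t-3}=-\sum\sigma_tZ_{t-1}+\sum\sigma_t\sigma_{t-1}+\sum\sigma_t\sigma_{t-2}=24+44+40=108 .$$

For a sufficiently large fixed $\eta$, HEDGEHOG therefore loses more than $100/\eta$ in each such period, while every fixed comparator loses $0$. The numerator $1+\sqrt{p_*}\tau_*$ would allow only $96/\eta$ per period in addition to $\eta\log2$, so that bound fails for large $T$.
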